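# Removing degeneracy from parametric semidefinite optimization on the curved locus of the optimal value function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semidefinite optimization problems that satisfy the interior point condition and whose objective depends affinely on finitely many parameters. Strict complementarity and nondegeneracy may fail, and the optimal ranks may change, even where the optimal value function is analytic with negative definite Hessian. We prove that all failures of this kind can be removed simultaneously. There is a single problem with the same optimal value function whose primal and dual optimal solutions are unique and strictly complementary at every such parameter. Nothing is assumed about the remaining parameters. The order of the new matrices is bounded in terms of the original order alone, although the bound is not explicit. No formulation can be regular at any other parameter, unless the optimal value function is affine on an open segment through it. The main step is a smoothing theorem for sum of squares representations of the duality gap.

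**AMS classification:** 90C22, 90C31, 14P20

## 1. Introduction

For $\epsilon\in\mathbb R^k$, let $C(\epsilon):=C+\sum_{j=1}^k\epsilon_j\bar C^j$. We consider the semidefinite optimization (SDO) problems
$$
\begin{aligned}
(\mathrm P_\epsilon)\qquad&\inf\{\langle C(\epsilon),X\rangle\mid \langle A^i,X\rangle=b_i,\ i=1,\dots,m,\ X\succeq0\},\\
(\mathrm D_\epsilon)\qquad&\sup\Big\{b^Ty\ \Big|\ \sum_i y_iA^i+S=C(\epsilon),\ S\succeq0\Big\}.
\end{aligned}
$$
All matrices belong to the space $\mathbb S^n$ of symmetric matrices, and $n$ is called the *order*. Let $v(\epsilon)$ be the optimal value of $(\mathrm P_\epsilon)$, and let $\mathcal E:=\{\epsilon\mid v(\epsilon)>-\infty\}$.

**Assumption 1.** The matrices $A^1,\dots,A^m$ are linearly independent.

**Assumption 2.** At $\epsilon=0$ there are feasible solutions with $X\succ0$ and $S\succ0$.

Then $v$ is concave and semialgebraic, and $0\in\operatorname{int}\mathcal E$. The dual optimum equals $v$ and is attained on $\mathcal E$. The primal optimum is attained on $\operatorname{int}\mathcal E$. There, the column spaces $\mathcal B(\epsilon)$ and $\mathcal N(\epsilon)$ of optimal $X$ and $S$ of maximal rank, together with the orthogonal complement of their sum, form the *optimal partition*.

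For $k=1$, a *transition point* is a parameter near which these ranks are not both constant. A *nonlinearity interval* is a maximal open interval on which the ranks are constant and the partition varies [13].

**Definition 1.1.** A *formulation* of $v$ is any pair of problems of the above form that satisfies Assumptions 1 and 2 and has optimal value function $v$ on all of $\mathbb R^k$. It is *regular* at $\epsilon\in\operatorname{int}\mathcal E$ if its optimal solution $(X,y,S)$ is unique and $X+S\succ0$. The *curved locus* of $v$ is
$$
U(v):=\{\epsilon\in\operatorname{int}\mathcal E\mid v\text{ is analytic near }\epsilon\text{ and }\nabla^2v(\epsilon)\prec0\}.
$$

In linear optimization, the transition points are the breakpoints of $v$, so they do not depend on the formulation. Mohammad-Nezhad and Terlaky [13] observed that SDO behaves differently. Their problem on the 3-elliptope has $v(\epsilon)=-2-(2\epsilon-1)^2$ on $(-\frac12,\frac32)$, yet it is degenerate at $\epsilon=\frac12$. Adding a redundant inequality turns $\frac12$ into a transition point. We ask how much of this irregularity is forced by $v$, and how much a better formulation can remove.

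### 1.1. Related works

Goldfarb and Scheinberg [7] introduced the optimal partition approach to parametric SDO. Nonlinearity intervals and their relation to the Jacobian of the optimality conditions come from [13]. Hauenstein et al. [10] proved that there are finitely many transition points, and computed them under nonsingularity assumptions. Bellon et al. [3] classified the local behavior of solution trajectories. All of these works keep the formulation fixed.

Alizadeh, Haeberly and Overton [1] proved regularity for generic data. However, perturbing the data changes $v$, and need not give regularity throughout a parametric family.

The closest results on changing the formulation are representation theorems. Helton and Nie [11] constructed semidefinite lifts of compact convex semialgebraic sets with smooth, positively curved boundary. Scheiderer [17] extended this to Nash-smooth boundaries and obtained second-order cone lifts. He also treated all closed convex semialgebraic sets in the plane [16], and showed that lifts need not exist in higher dimensions [15]. These theorems do not address uniqueness or strict complementarity.

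Several of our tools come from this literature. The correspondence between lifts and factorizations of the slack is due to Gouveia, Parrilo and Thomas [8]. Its expression through sums of squares in tensor products is due to Scheiderer [15, 16]. He also used the Artin–Mazur theorem and expansions in the ideal of the diagonal [17]. Our Lemma 3.1 is in the spirit of Marshall's positivity certificates under Hessian conditions [12].

### 1.2. Contributions

Our main result applies to every parametric problem that satisfies the two assumptions.

**Theorem 1.2.** *There is a function $\Psi:\mathbb N\to\mathbb N$ with the following property. If $v$ has a formulation of order $n$, with any number of parameters, then it has a formulation of order at most $\Psi(n)$ that is regular at every point of $U(v)$. The optimal ranks are the same at all these points.*

Away from the affine pieces of $v$, this one formulation is as regular as any formulation can be.

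**Corollary 1.3.** *The formulation in Theorem 1.2 has the following properties.*

1. *Suppose that $v$ is not affine on any open segment containing $\epsilon$. If some formulation of $v$ is regular at $\epsilon$, then so is this one.*
2. *Let $k=1$. Its transition points lie in the finite set of points of $\operatorname{int}\mathcal E$ where $v$ is not analytic or $v''$ has an isolated zero. No formulation of $v$ is regular at a point of this set.*

Affine pieces must be excluded, since degeneracy can be unavoidable on them (Example 2.3). The theorem also has a homogeneous version.

**Theorem 1.4.** *Let $D\subset\mathbb R^k$, $k\ge2$, be a compact convex set with nonempty interior that is a linear image of the feasible set of an SDO problem of order $n$. Let $v(\epsilon):=\min_{x\in D}\epsilon^Tx$. Then $D$ has such a representation, of order bounded in terms of $n$ alone, in which minimizing $\epsilon^Tx$ is regular whenever $\epsilon\ne0$, $v$ is analytic near $\epsilon$, and $\nabla^2v(\epsilon)$ has rank $k-1$.*

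Two features of these statements determine the proof.

- The conclusion holds on the entire curved locus. This set is usually not compact. The given formulation may degenerate everywhere on it, or change rank along hypersurfaces that run into singularities of $v$.
- The bound on the order does not depend on curvature, on the size of the data, or on the distance to a singularity.

We therefore cannot patch together local representations by compactness. Instead, we smooth the certificates of optimality supplied by the given formulation, while keeping them exact (Theorem 4.1).

### 1.3. Organization of the paper

Section 2 gives the necessary conditions for regularity and introduces gap functions. Section 3 shows that a gap function has a quadratic margin, which makes its certificates stable. Section 4 proves the smoothing theorem. Section 5 constructs the regular formulation, and Section 6 lists open questions.

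**Notation.** For a subspace $\mathcal B$, we denote by $\mathbb S(\mathcal B)$ the symmetric matrices whose column space lies in $\mathcal B$. Norms are Euclidean or Frobenius. A *Nash* function or manifold is one that is semialgebraic and $C^\infty$. Over $\mathbb R$, Nash functions are analytic.

## 2. Preliminaries

### 2.1. Regularity and the optimal value function

**Lemma 2.1** ([1, 2, 9]; see [13]). *A formulation is regular at $\epsilon$ if and only if it has a strictly complementary optimal solution that is primal and dual nondegenerate. Equivalently, the Jacobian of the optimality conditions is nonsingular at an optimal solution. In that case, the optimal solution is unique and analytic near $\epsilon$.*

**Proposition 2.2.** *If a formulation of $v$ is regular at $\epsilon$, then $v$ is analytic near $\epsilon$. If, in addition, $d^T\nabla^2v(\epsilon)d=0$, then $t\mapsto v(\epsilon+td)$ is affine near $0$.*

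*Proof.* Analyticity follows from Lemma 2.1. Choose an orthonormal basis in which $X=\operatorname{diag}(\Lambda,0)$ and $S=\operatorname{diag}(0,\Omega)$, with $\Lambda,\Omega\succ0$. Differentiating $XS=0$ in the direction $d$ gives
$$
\dot S_{11}=0,\qquad \dot X_{22}=0,\qquad \dot X_{12}\Omega+\Lambda\dot S_{12}=0 .
$$
Hence
$$
d^T\nabla^2v(\epsilon)d=\langle\dot S,\dot X\rangle=-2\|\Lambda^{-1/2}\dot X_{12}\Omega^{1/2}\|^2 .
$$
If this vanishes, then $\dot S_{12}=0$. For small $|t|$, the matrix $S+t\dot S$ is then a dual feasible slack at $\epsilon+td$ that is complementary to $X$. Thus $X$ remains optimal. ∎

**Example 2.3.** Let $D$ be the convex hull of the unit discs centered at $(\pm1,0)$. The function
$$
v(\epsilon)=-\operatorname{dist}(\epsilon,D)=\min\{\|x\|+|x_1|-\epsilon^Tx\mid \|x\|\le1\}
$$
has a formulation, but none that is regular at an interior point of $D$.

Indeed, an optimal $X$ at such a point has objective value $0$ for all $\epsilon$, so it is optimal exactly on $D$. By primal nondegeneracy, the dual equations together with $XS=0$ determine $S$ uniquely. They are solvable on $D$, so their solution is an affine function $S(\epsilon)$ on $\mathbb R^2$. Thus $D=\{\epsilon\mid S(\epsilon)\succeq0\}$. All faces of such a set are exposed [14], whereas $D$ has nonexposed extreme points.

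### 2.2. Semialgebraic tools

From now on we work over an arbitrary real closed field $R$. This is needed only for the bound $\Psi(n)$. All sets and maps are semialgebraic, "compact" means closed and bounded, and "analytic" means Nash. For fixed dimensions, the SDO duality facts above are first-order statements, so they hold over $R$.

We use semialgebraic choice, Nash stratification and the implicit function theorem as in [4], together with the following results.

- **(F1) Łojasiewicz** [4, §2.6]. A continuous function on a closed subset of $R^q$ is bounded in absolute value by a polynomial.

- **(F2) Mostowski** [4, §2.7]. A *root function over* an open set $O\subseteq R^q$ is a polynomial in $\xi,r_1(\xi),\dots,r_j(\xi)$. Here each $r_i$ is continuous and nonnegative on $R^q$ and positive on $O$, and $r_i^2$ is a polynomial in $\xi,r_1,\dots,r_{i-1}$. For every closed set $B$, some root function over $R^q\setminus B$ is zero on $B$ and positive elsewhere. For two disjoint closed sets, some root function over $R^q$ is positive on the first and negative on the second.

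- **(F3) Artin–Mazur** [4, Theorem 8.4.4]. Finitely many Nash functions on a Nash manifold are among the coordinates of a Nash embedding onto an open subset of a nonsingular algebraic set. (Different connected components can be placed in parallel hyperplanes.)

- **(F4) Efroymson** [6], [4, Theorem 8.9.12]. Let $h$ be a Nash function on a Nash manifold $M$. A Nash function on an open neighborhood of $h^{-1}(0)$ agrees on $h^{-1}(0)$ with a Nash function on $M$.

- **(F5) Positivstellensatz** [4, §4.4]. Suppose that a polynomial $h$ vanishes on $\{P_i=0,\ g_j\ge0\text{ for all }i,j\}$. Then $-h^{2l}$, for some $l\ge1$, is congruent modulo the $P_i$ to a sum of squares multiplied by products of the $g_j$.

- **(F6) Tamm's theorem with parameters** [5]. For a semialgebraic family of functions over $\mathbb R$, there is an $l$ such that every member that is $C^l$ near a point is analytic near that point.

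For fixed $n,m,k$, apply (F6) to the family of all optimal value functions. The implications "$C^l$ implies $C^{l'}$" transfer to $R$. Thus one first-order formula in the data defines $U(v)$ over every real closed field.

### 2.3. Gap functions

Let $Z$ and $Z^*$ be sets whose intersection $U$ is a Nash manifold. Let $\mathcal F$ be the ring of bounded functions on $Z\cup Z^*$ whose restrictions to $U$ are Nash. No continuity is required elsewhere.

A *kernel* is a function $\sum_{i=1}^lf_i(z)g_i(s)$ on $Z\times Z^*$, and the $f_i,g_i$ are its *factors*. The kernels with factors in a ring $\mathcal A$ form a ring, denoted by $\mathcal A\otimes\mathcal A$.

**Definition 2.4.** A *gap function* is a nonnegative kernel $G(z,s)=\langle x(z),\ell(s)\rangle$, with the coordinates of $x$ and $\ell$ in $\mathcal F$, such that for every $p\in U$:

- **(G1)** $G(p,p)=0$, and the Hessian of $G(p,\cdot)|_U$ at $p$ is positive definite.
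- **(G2)** For every neighborhood $O$ of $p$ in $U$, the functions $G(\cdot,p)$ on $Z\setminus O$ and $G(p,\cdot)$ on $Z^*\setminus O$ have positive lower bounds.

On $U$ we have $\langle dx,\ell\rangle=\langle x,d\ell\rangle=0$. Differentiating shows that the Hessians of $G(\cdot,p)$ and $G(p,\cdot)$ at $p$ both equal $-\langle dx,d\ell\rangle$. Thus the definition is symmetric in the two variables, and $x$ is an immersion on $U$.

**Remark 2.5.** Write a kernel $h$ with the least possible number of terms. Each factor is then a linear combination of sections $h(\cdot,s)$, or of sections $h(z,\cdot)$. Hence, if a bounded kernel is a sum of squares of kernels, their factors can be taken bounded without losing any Nash property.

We now associate a gap function with $(\mathrm P_\epsilon)$, assuming that $U:=U(v)$ is nonempty. Each feasible $X$ defines an affine function
$$
a(\epsilon)=\langle C(\epsilon),X\rangle=a_0+\bar a^T\epsilon\ge v(\epsilon).
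$$
The tangent functions of $v$ at points of $U$ are among these. The gradient $\nabla v$ is a local diffeomorphism on $U$, and it is injective there by concavity. We identify $p\in U$ with its tangent function.

Let $Z$ consist of these tangent functions and of all the functions $a$ with $\bar a\notin\nabla v(U)$. Every omitted function lies above a parallel tangent function, so
$$
v(\epsilon)=\inf_{a\in Z}a(\epsilon)\qquad\text{for all }\epsilon. \tag{1}
$$
Put $Z^*:=\mathcal E$ and
$$
x(a):=\frac{(1,a_0,\bar a)}{\|(1,a_0,\bar a)\|},\qquad 
\ell(\epsilon):=\frac{(-v(\epsilon),1,\epsilon)}{\|(-v(\epsilon),1,\epsilon)\|}, \tag{2}
$$
extending both maps by zero to $Z\cup Z^*$.

**Lemma 2.6.** *The kernel $G=\langle x,\ell\rangle$ defined by (2) is a gap function and a sum of squares of kernels.*

*Proof.* Choose semialgebraically a feasible $X(a)$ that defines $a$, and a dual optimal $S(\epsilon)$. Then
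$$
a(\epsilon)-v(\epsilon)=\langle X(a),S(\epsilon)\rangle=\|X(a)^{1/2}S(\epsilon)^{1/2}\|^2 .
$$
This gives the sum of squares. Condition (G1) follows from $\nabla^2v(p)\prec0$.

For (G2), fix $p\in U$ and let $\gamma$ be the gap before normalization. For $G(p,\epsilon)$, put $d:=\|\epsilon-p\|$. Convexity of $\gamma$ gives $\gamma\ge c\min(d,d^2)$ for some $c>0$.

For $G(a,p)$, put $d:=\|\bar a-\nabla v(p)\|$. Evaluating $a\ge v$ at distance $t$ from $p$ in the direction $\nabla v(p)-\bar a$ gives $\gamma\ge td-c't^2$ for $0\le t\le t_0$. So again $\gamma\ge c\min(d,d^2)$.

In both cases the normalizing denominator is at most $c''(1+\gamma+d)$. Thus $G$ is bounded away from zero whenever $d$ is. If $d$ is small, the variable point lies in $U$ near $p$. In the second case this uses the definition of $Z$. ∎

## 3. Stability of sum of squares representations

For $u=(u_1,\dots,u_q)\in\mathcal F^q$, let $\mathcal A:=R[u]$, and let $\mathcal A_d$ consist of the polynomials in $u$ of degree at most $d$. A *weight* is an element of $\mathcal A$ that is nonnegative everywhere and positive on $U$. The square root of a weight belongs to $\mathcal F$.

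Let $\Sigma$ be the set of finite sums of kernels $g(z)g'(s)h(z,s)^2$, with weights $g,g'$ and $h\in\mathcal A\otimes\mathcal A$. It is closed under sums and products. Moreover,
$$
\text{for every }h\in\mathcal A\otimes\mathcal A\text{ there is a constant }c>0\text{ with }c-h\in\Sigma. \tag{3}
$$
To see this, scale the factors so that $|f|,|f'|<1$ and use
$$
2\big(1-f(z)f'(s)\big)=(1+f(z))(1-f'(s))+(1-f(z))(1+f'(s)).
$$
Finally, put $\Delta:=u(z)-u(s)$.

### 3.1. A quadratic margin

The certificate in the next lemma uses only the functions $u$ whose differences it controls. This closure property is essential in Section 5.

**Lemma 3.1.** *Let $G$ be a gap function. Any finitely many elements of $\mathcal F$ are, together with $x$ and $\ell$, among the coordinates of some $u\in\mathcal F^q$ with the following properties.*

*(a) The map $u$ embeds $U$. There are finitely many polynomials that vanish on $u(Z\cup Z^*)$ and whose gradients span the normal space of $u(U)$ at each of its points.*

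*(b) Some coordinate $e$ is positive on $U$ and zero elsewhere. Every continuous function on $U$ becomes bounded when multiplied by a suitable power of $e$.*

*(c) There are $\varphi\in\mathcal A\otimes\mathcal A$ and a weight $\delta$ such that*
$$
1-\varphi\in\Sigma,\qquad \varphi G-\big(\delta(z)+\delta(s)\big)\|\Delta\|^2\in\Sigma. \tag{4}
$$

*Proof.* **Step 1: the coordinates.** Let $B:=\overline{x(Z)}\setminus x(U)$. Take $p\in U$, a compact neighborhood $O$ of $p$ in $U$, and the lower bound $\eta>0$ from (G2). Every $\xi\in\overline{x(Z)}$ with $\langle\xi,\ell(p)\rangle<\eta$ lies in $x(O)$. Also, $x(z)=x(p)$ forces $z=p$. It follows that $x$ embeds $U$, that $B$ is closed and contains $x(Z\setminus U)$, and that
$$
\langle\xi,\ell(p)\rangle>0\qquad(\xi\in B,\ p\in U). \tag{5}
$$

Use (F2) to choose a root function $e$ for $B$, with roots $r_i$. Compose these functions with $x$ on $Z$, and extend them by zero to $Z^*\setminus U$. They belong to $\mathcal F$. The map $(x,1/e)$ is a closed embedding of $U$, so (F1) gives (b). Define $e^*$ and $r_i^*$ in the same way, starting from $\ell$.

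List the prescribed functions together with $x,\ell,e,e^*,r_i,r_i^*$. By (F3), their restrictions to $U$, and $1/e$, are coordinates of a Nash embedding $w$ onto an open subset of a nonsingular algebraic set $V$. The image $w(U)$ is also closed. Separate it from $V\setminus w(U)$ using (F2), and append the roots that occur to $w$. We obtain a polynomial description
$$
w(U)=\{P_i=0,\ g_j\ge0\text{ for all }i,j\}.
$$
Here every $g_j$ is positive on $w(U)$, and the gradients of the $P_i$ span its normal spaces.

Choose $\nu$ so that $e^\nu w$ and $(e^*)^\nu w$ are bounded. Extend them by zero and append them to our list. This defines $u$.

On $U$ we have $u=\Phi(w)$ for a polynomial map $\Phi$. We also have $w=\omega(u)$, where $\omega$ divides the coordinates $e^\nu w$ by the $\nu$-th power of the coordinate $e$. For large $\mu$, the expressions
$$
e^\mu P_i(\omega(u)),\qquad e^\mu\big(u-\Phi(\omega(u))\big),\qquad e^\mu g_j(\omega(u)) \tag{6}
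$$
are polynomials in $u$ divisible by $e$. The first two kinds vanish on $u(Z\cup Z^*)$, and the third kind are weights. A vector annihilated by the differentials of the first two kinds at $u(p)$ is the image under $d\Phi$ of a tangent vector of $w(U)$. This proves (a).

**Step 2: a power of $\|\Delta\|^2$.** Define $\mathcal S\subseteq R^q$ by requiring that the first two kinds of polynomials in (6) vanish and that the third kind be nonnegative. Add the inequalities $r_i\ge0$ and the equations that express $r_i^2$ and $e$ through $x$ and the roots. All these equations hold on $u(Z)$, and all the inequalities are given by weights.

At a point of $\mathcal S$, either $e>0$ and the point lies in $u(U)$, or $e=0$ and its $x$-coordinates lie in $B$. Define $\mathcal S^*$ symmetrically.

Put $N:=\|\Delta\|^2$. Suppose that a point of $\mathcal S\times\mathcal S^*$ satisfies $G=0$, and that $e^*\ne0$ at its second component. That component is then some $u(p)$. By (5) and (G2), the first component is also $u(p)$, so $N=0$. Hence (F5) gives
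$$
-(e^*(s)N)^{2l}\in T:=\Sigma+(\mathcal A\otimes\mathcal A)\,G \tag{7}
$$
for some $l\ge1$.

**Step 3: removing the exponent.** Let $\mathcal O$ be the ring of functions $f/g$ on $U$, where $f\in\mathcal A$ and $g$ is a weight. Its nowhere vanishing elements are invertible, because $1/f=ef/(ef^2)$. Its positive elements are quotients of weights.

We work with kernels on $Z\times U$ whose first factors lie in $\mathcal A$ and whose second factors lie in $\mathcal O$. Write $h\le h'$ if $h'-h=t/g(s)$ for some $t\in T$ and some weight $g$. Then $G\le0$, and $N^{2l}\le0$ by (7). By (3), every such kernel is bounded above in this sense by a positive element of $\mathcal O$.

Let $I$ be the ideal generated by the entries of $\Delta$. Let $J(s)$ be the Jacobian at $u(s)$ of the polynomials in (a). By Taylor's formula, the entries of $J\Delta$ lie in $I^2$.

The characteristic polynomial of $J^TJ$ is $t^{\dim U}\chi(t)$, where $\chi(0)$ vanishes nowhere. The orthogonal projector onto the normal space is therefore
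$$
\Gamma=\mathrm{Id}-\chi(J^TJ)/\chi(0).
$$
It is a left multiple of $J$ over $\mathcal O$, so the entries of $\Gamma\Delta$ also lie in $I^2$.

Now $G=\langle x(z)-x(s),\ell(s)\rangle$ is the inner product of $\Delta$ with a normal vector, so $G\in I^2$. Therefore
$$
G=\Delta^TH\Delta-\Delta^T\gamma,
$$
where $H$ is symmetric over $\mathcal O$ and the entries of $\gamma$ lie in $I^2$. By (G1), $H$ is positive definite on the tangent space. Replacing $H$ by $(\mathrm{Id}-\Gamma)H(\mathrm{Id}-\Gamma)+\Gamma$ changes $\Delta^TH\Delta$ by an element of $I^3$. So we may assume that $H\succ0$.

Let $\beta:=1/(2\operatorname{tr}H^{-1})$. The matrix $H-\beta\,\mathrm{Id}$ has an $LDL^T$ factorization over $\mathcal O$ with positive pivots. Hence
$$
\beta N\le\Delta^TH\Delta=G+\Delta^T\gamma\le\frac\beta2N+\frac1{2\beta}\|\gamma\|^2 .
$$
Write $\gamma_i=\sum_{j,j'}\gamma_{ijj'}\Delta_j\Delta_{j'}$. Lagrange's identity gives $\|\gamma\|^2\le\big(\sum\gamma_{ijj'}^2\big)N^2$. Thus $N\le\kappa N^2$ for some positive $\kappa\in\mathcal O$. Iterating,
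$$
N\le\kappa^{2l-1}N^{2l}\le0 .
$$

Clear the denominator and multiply by $e(s)$. This yields a weight $\delta_1$ with $-\delta_1(s)N\in T$ on all of $Z\times Z^*$. By symmetry, $-\delta_2(z)N\in T$ for some weight $\delta_2$. Taking $\delta:=\delta_1\delta_2$ gives the second inclusion in (4) for some $\varphi$. By (3), dividing $\varphi$ and $\delta$ by a large constant gives the first. ∎

### 3.2. Passing to nearby parameters

Let $\xi_d$ be the vector of the kernels $u(z)^\alpha\Delta_j$ with $|\alpha|<d$ and $1\le j\le q$. For $p\in U$, the entries of $\xi_d(\cdot,p)$ span the elements of $\mathcal A_d$ that vanish at $p$. Given weights $g_1,\dots,g_l$ and integers $d_i\ge1$, we have
$$
\|\Delta\|^2=g_0(z)\|\xi_1\|^2+\eta\sum_{i=1}^lg_i(z)\|\xi_{d_i}\|^2,\qquad 
g_0:=1-\eta\sum_{i=1}^l g_i\sum_{|\alpha|<d_i}u^{2\alpha}. \tag{8}
$$
We always choose $\eta>0$ so small that $g_0\ge\frac12$.

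Call a family of bounded functions on a Nash manifold *uniformly SOS* if its members are sums of squares of elements of one finite-dimensional space of Nash functions. This space can be taken to consist of bounded functions. The property is preserved by finite unions, sums, products and composition with a Nash map.

**Lemma 3.2.** *Let $G$ be a gap function with $Z=Z^*=U$. Let $\theta:M\to U$ be a Nash map between Nash manifolds. Let $F$ be a kernel on $U\times M$ with Nash factors, the first factors being bounded. Assume that $F(\cdot,t)$ and its differential vanish at $\theta(t)$ for all $t\in M$.*

*Suppose that $F(\cdot,t)=G(\cdot,\theta(t))$ for $t$ in a set $P\subseteq M$, and that this family is uniformly SOS. Then there is an open set $O\supseteq P$ such that, on $U\times O$, the kernel $F$ is a sum of squares of kernels with Nash factors.*

*Proof.* Apply Lemma 3.1 to the first factors of $F$ and to a basis of the space used in the sums of squares. By (4),
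$$
G-\delta(s)\|\Delta\|^2\in(1-\varphi)G+\Sigma .
$$
Hence there are weights $g_1=1,g_2,\dots,g_l$ and an integer $d\ge1$ such that, for every $p\in\theta(P)$,
$$
G(\cdot,p)=\delta(p)\|\Delta(\cdot,p)\|^2+\sum_{i=1}^lg_i\sigma_{i,p},
$$
where $\sigma_{i,p}$ is a sum of squares from $\mathcal A_d$. Each squared function vanishes at $p$.

Choose $d_1\ge d$ so that $2d_1$ is at least every $\deg g_i+2d$ and every degree occurring in Lemma 3.1(a). Put $d_0:=1$ and $d_i:=d$ for $i\ge2$. With $g_0$ as in (8), consider the linear maps
$$
\Lambda_p(Q_0,\dots,Q_l):=\sum_{i=0}^lg_i\,\xi_{d_i}(\cdot,p)^TQ_i\,\xi_{d_i}(\cdot,p)\qquad(p\in U)
$$
on tuples of symmetric matrices. By (8), the equation
$$
\Lambda_{\theta(t)}(Q)=F(\cdot,t) \tag{9}
$$
has a solution with all $Q_i\succ0$ whenever $t\in P$.

The image of $\Lambda_p$ is exactly $\{f\in\mathcal A_{2d_1}\mid f(p)=0,\ df(p)=0\}$. Indeed, given such an $f$, we can subtract a combination of the polynomials in Lemma 3.1(a) so that its gradient in $R^q$ vanishes at $u(p)$. It is then a combination of monomials in $u-u(p)$ of degrees between $2$ and $2d_1$. The term $i=1$ produces all of these.

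Thus $\Lambda_p$ has constant rank, and the solution sets of (9) form a Nash family of nonempty affine spaces. The set $O$ of those $t$ for which a positive definite solution exists is open. On $O$, select the positive definite solution that minimizes $\sum_i\operatorname{tr}(Q_i+Q_i^{-1})$. This barrier has positive definite Hessian, so its minimizer is Nash in $t$. Cholesky factors of the $Q_i$ and square roots of the $g_i$ give the required squares. ∎

## 4. Smoothing the duality gap

The squares in Lemma 2.6 inherit every discontinuity of the chosen optimal solutions. We now replace them by squares whose factors are Nash on all of $U$.

**Theorem 4.1.** *Let $G$ be a gap function with $\dim U\ge1$. If $G$ is a sum of squares of kernels, then it is a sum of squares in $\mathcal F\otimes\mathcal F$.*

The proof has three stages. We first obtain smoothness near one stratum at a time. We then add a term $\rho^2$, which leaves room to smooth everywhere else. Finally, the margin of Lemma 3.1 removes the added term exactly. The hypotheses of Theorem 4.1 are in force throughout this section.

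### 4.1. Smoothing near a stratum

**Lemma 4.2.** *The set $Z^*$ has a finite partition into $Z^*\setminus U$ and Nash submanifolds of $U$ with the following property. For each part $W$, there are an open set $O\subseteq U$ containing $W\cap U$, a bounded vector-valued map $f$ on $U$ that is Nash on $O$, and a bounded family $Q_s\succeq0$, such that*
$$
G(z,s)=f(z)^TQ_sf(z)\qquad(z\in U,\ s\in W). \tag{10}
$$

*Proof.* For $W=Z^*\setminus U$, use the given squares and $O=\emptyset$. Partition $U$ into Nash submanifolds on which all the given factors are Nash, and let $W$ be one of them. The restriction of $G$ to $W\times W$ is a gap function, and its sections are uniformly SOS.

As $z\to w\in W$, the function $G(z,\cdot)$ tends uniformly to $G(w,\cdot)$. By (G2), its minimizers on $W$ exist and lie near $w$. By (G1) and the implicit function theorem, there is exactly one minimizer $\theta(z)$, and it is nondegenerate.

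Let $M$ be the set of points of $U$ near which the minimizer is unique, nondegenerate and continuous. This is an open semialgebraic neighborhood of $W$. The map $\theta:M\to W$ is Nash and is the identity on $W$.

Consider the kernel
$$
F(p,z):=G(z,p)-G(z,\theta(z))\qquad(p\in W,\ z\in M).
$$
As a function of $p$, it vanishes together with its differential at $\theta(z)$. For $z\in W$ it equals $G(z,p)$. Apply Lemma 3.2 to the transpose of $G|_{W\times W}$, with $P=W$. It shows that $F$ is a sum of squares with Nash factors on $W\times O$, for some open $O\supseteq W$.

It remains to treat the term $G(z,\theta(z))$. Apply Lemma 3.1 to $G$ itself. Comparing Hessians in (4) gives $\varphi(p,p)>0$ for $p\in U$. Thus $G=(\varphi G)/\varphi$ is a sum of squares of Nash functions on a neighborhood of the diagonal in $U\times U$. After shrinking $O$, the function $G(z,\theta(z))$ is therefore a sum of squares of Nash functions on $O$.

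Use these squares for $z\in O$, and the given ones for $z\in U\setminus O$. Remark 2.5 supplies boundedness, and (10) follows. ∎

### 4.2. Smoothing with an additional variable

For $W$ and $O$ as in Lemma 4.2, define the Nash manifold
$$
M_W:=\big(U\times(-1,1)\big)\setminus\big((U\setminus O)\times\{0\}\big).
$$
It contains $U\times(0,1)$ and $(W\cap U)\times\{0\}$.

**Lemma 4.3.** *The family $(z,\rho)\mapsto G(z,s)+\rho^2$, $s\in W$, is uniformly SOS on $M_W$.*

*Proof.* Scale $f$ so that $\operatorname{tr}Q_s\le1$. Replace $f$ by $\hat f:=(1,f)$ and pad $Q_s$ with zeros. Let $\mathcal L$ be the span of the matrices $Q_s$, and put
$$
X_0(z,\rho):=\hat f(z)\hat f(z)^T+\rho^2\,\mathrm{Id}.
$$
By (10), the orthogonal projection of $X_0$ onto $\mathcal L$ is Nash on $M_W$. Its projection onto $\mathcal L^\perp$ is Nash near the hypersurface $\{\rho=0\}$ of $M_W$.

Apply (F4) to the latter projection, divide the remainder by $\rho$, and repeat twice. This gives a Nash map $X_1$ on $M_W$ such that $X_1-X_0$ takes values in $\mathcal L^\perp$ and is $\rho^3$ times a Nash map near $\{\rho=0\}$.

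For $Y\in\mathcal L^\perp$, write
$$
X_1+\rho^3Y=\begin{pmatrix}\alpha&\beta^T\\ \beta&E\end{pmatrix},\qquad 
K:=\rho^{-2}\Big(E-\frac{\beta\beta^T}{\alpha}\Big),
$$
where $\alpha$ is a scalar. Where $\alpha\neq0$, the map $K$ extends as a Nash map across $\rho=0$. At $\rho=0$ we have $\alpha=1$ and $K=\mathrm{Id}+ff^T$ for every $Y$.

The set $\{(z,\rho,Y)\mid\alpha>0,\ K\succ0\}$ is therefore open. Its fibers over $M_W$ are convex and nonempty. For $\rho\ne0$ the condition says that $X_1+\rho^3Y\succ0$, and $X_0$ is such a matrix. For $\rho=0$ the fiber is all of $\mathcal L^\perp$.

Since the Schur complement is matrix concave, the function
$$
\|Y\|^2+\alpha^{-1}+\operatorname{tr}K^{-1}
$$
is a strongly convex barrier on each fiber. Its minimizer $Y(z,\rho)$ is Nash. For this choice,
$$
X_1+\rho^3Y=\frac1\alpha\begin{pmatrix}\alpha\\ \beta\end{pmatrix}\begin{pmatrix}\alpha\\ \beta\end{pmatrix}^T+\rho^2\begin{pmatrix}0&0\\0&K\end{pmatrix}=HH^T,
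$$
where $H$ is Nash on $M_W$. As $HH^T-X_0\in\mathcal L^\perp$, we conclude that
$$
G(z,s)+\rho^2=\|Q_s^{1/2}H(z,\rho)\|^2+(1-\operatorname{tr}Q_s)\rho^2 .\qquad∎
$$

### 4.3. Proof of Theorem 4.1

Define
$$
\widetilde G\big((z,\rho),(s,\rho')\big):=G(z,s)+(\rho-\rho')^2 .
$$
This is a gap function for the sets $U\times(-1,1)$ and $Z^*\times(-1,1)$. Its restriction to each $M_W\times M_W$ is also a gap function.

**Step 1: moving the second argument away from $\rho'=0$.** Let $W\subseteq U$ be one of the parts. By Lemma 4.3, the sections of $\widetilde G$ with second argument in $W\times\{0\}$ are uniformly SOS on $M_W$. By Lemma 3.2, with $\theta$ the identity, the same holds for second arguments in an open neighborhood of $W\times\{0\}$.

The union $\widetilde O$ of these finitely many neighborhoods contains $U\times\{0\}$. Using Lemma 4.3 also for $Z^*\setminus U$, we find that the family
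$$
\widetilde G(\cdot,\tilde s),\qquad \tilde s\in\widetilde O\cup\big((Z^*\setminus U)\times\{0\}\big), \tag{11}
$$
is uniformly SOS on $U\times(0,1)$.

**Step 2: restricting to a graph.** Let $e$ be the function from Lemma 3.1(b) for $G$. Apply Lemma 3.1 to $\widetilde G$, including $e$ among the coordinates. For the resulting $\varphi,\delta$ and $\Sigma$,
$$
\widetilde G-\big(\delta(z,\rho)+\delta(s,\rho')\big)\big(e(z)-e(s)\big)^2\in(1-\varphi)\widetilde G+\Sigma. \tag{12}
$$

The distance from $(p,0)$ to $(U\times R)\setminus\widetilde O$ is positive and continuous on $U$. So is $\min_{|\rho|\le1/2}\delta(p,\rho)$. By Lemma 3.1(b), we can choose first $\nu\ge2$ and then $\tau>0$ so that $h:=\tau e^\nu$ satisfies, for all $p\in U$,
$$
h(p)\le\tfrac12,\qquad (p,h(p))\in\widetilde O,\qquad 
\nu^2\tau^2e(p)^{2\nu-2}<\min_{|\rho|\le1/2}\delta(p,\rho). \tag{13}
$$

Substitute $\rho=h(z)$ and $\rho'=h(s)$, and put $\delta_0:=\delta(\cdot,h(\cdot))$. Note that $h$ is positive on $U$ and zero elsewhere. By (11), (12) and $1-\varphi\in\Sigma$, the functions
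$$
z\mapsto G(z,s)+\big(h(z)-h(s)\big)^2-\big(\delta_0(z)+\delta_0(s)\big)\big(e(z)-e(s)\big)^2 \tag{14}
$$
form a uniformly SOS family on $U$, indexed by $s\in Z^*$.

**Step 3: removing the added term.** The binary form
$$
\psi(a,b):=\nu^2(a^{2\nu-2}+b^{2\nu-2})-\Big(\sum_{i=0}^{\nu-1}a^ib^{\nu-1-i}\Big)^2
$$
is nonnegative, and hence is a sum of squares. By (13), the function $\delta_1:=\delta_0-\nu^2\tau^2e^{2\nu-2}$ is positive and Nash on $U$. It is nonnegative elsewhere. The difference between $G(z,s)$ and (14) equals
$$
\big(e(z)-e(s)\big)^2\Big(\delta_1(z)+\delta_1(s)+\tau^2\psi\big(e(z),e(s)\big)\Big).
$$
This is also uniformly SOS in $z$. Therefore the family $G(\cdot,s)$, $s\in Z^*$, is uniformly SOS on $U$.

**Step 4: both variables.** On $U\times U$, Lemma 3.2 with $M=P=U$ now gives squares whose factors are Nash in both variables. On $U\times(Z^*\setminus U)$, a semialgebraic choice of Gram matrices gives squares whose first factors are Nash. The set $(Z\setminus U)\times U$ is treated symmetrically. On $(Z\setminus U)\times(Z^*\setminus U)$ we keep the given squares.

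Extend all factors by zero and add the four representations. By Remark 2.5, the factors can be taken in $\mathcal F$. ∎

## 5. Construction of a regular formulation

Throughout this section, $G$ is a gap function with $\dim U\ge1$ that is a sum of squares in $\mathcal F\otimes\mathcal F$.

Consider a factorization $G(z,s)=\langle X(z),S(s)\rangle$ by positive semidefinite matrices of order $N$. Let $L_X$ and $L_S$ be the linear spans of $X(Z)$ and $S(Z^*)$. For $p\in U$, let $\mathcal B_p$ and $\mathcal N_p$ be the column spaces of $X(p)$ and $S(p)$. They are orthogonal because $G(p,p)=0$.

### 5.1. Strict complementarity

**Lemma 5.1.** *There are such a factorization and an integer $0<r<N$ such that, for all $p\in U$,*
$$
\dim\mathcal B_p=r,\qquad \dim\mathcal N_p=N-r,
$$
$$
L_X\cap\mathbb S(\mathcal B_p)=R\,X(p),\qquad L_S\cap\mathbb S(\mathcal N_p)=R\,S(p). \tag{15}
$$

*Proof.* Apply Lemma 3.1 to the factors of the squares that represent $G$. Then $G\in\Sigma$, so $(1-\varphi)G\in\Sigma$. By (4),
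$$
G=\sum_{i=1}^lg_i(z)g_i'(s)h_i(z,s)^2+\big(\delta(z)+\delta(s)\big)\|\Delta\|^2 \tag{16}
$$
with weights $g_i,g_i'$. Necessarily $h_i(p,p)=0$ for $p\in U$.

Let $f$ be the vector of all monomials in $u$ of degree at most $d$. For large $d$, we can write $h_i=f(z)^T\gamma_i(s)$ with $\gamma_i$ polynomial in $u$. Also write $\xi_d=\Theta(s)f(z)$, where the rows of $\Theta$ are the coefficient vectors of the polynomials $u^\alpha(u_j-u_j(s))$. The null space of $\Theta(p)$ is $Rf(p)$.

Take $\eta$ and $g_0$ from (8), with all $d_i=d$. For an integer $D\ge\deg g_0$ to be chosen below, take finite lists $\mathcal C$ and $\mathcal C'$ of weights that each span $\mathcal A_D$ and that sum to $g_0$ and $1$, respectively. To obtain them, split $g_0$ or $1$ into equal parts and perturb these in pairs by small opposite multiples of the monomials.

Put $a_j:=(1,u_j)^T$ and $a_j':=(u_j,-1)^T$. Define $X$ and $S$ to be block diagonal, with the following pairs of blocks.

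| Type | Indices | Block of $X(z)$ | Block of $S(s)$ |
|---|---|---|---|
| I | $1\le i\le l$ | $g_i\,ff^T$ | $g_i'\gamma_i\gamma_i^T+\eta\delta\,\Theta^T\Theta$ |
| II | $c\in\mathcal C,\ 1\le j\le q$ | $c\,a_ja_j^T$ | $\delta\,a_j'a_j'^T$ |
| III | $c\in\mathcal C',\ 1\le j\le q$ | $\delta\,a_j'a_j'^T$ | $c\,a_ja_j^T$ |

Choose $D$ so large that every entry that does not involve $c$ belongs to $\mathcal A_D$.

By (8), types I and II contribute the first sum in (16) and $\delta(s)\|\Delta\|^2$. Type III contributes $\delta(z)\|\Delta\|^2$. Thus $\langle X(z),S(s)\rangle=G(z,s)$. At $p\in U$, every block of $X(p)$ has rank one and every block of $S(p)$ has corank one. This gives the asserted dimensions.

Suppose that $\sum_i\mu_iX(z_i)\in\mathbb S(\mathcal B_p)$, and define the functional $\mu(g):=\sum_i\mu_ig(z_i)$ on $\mathcal A$. The blocks of type II annihilate $a_j'(p)$. Hence
$$
\mu\big(c\,(u_j-u_j(p))\big)=\mu\big(c\,u_j(u_j-u_j(p))\big)=0\qquad(c\in\mathcal A_D).
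$$
By induction on the degree, $\mu(g)=\mu(1)g(p)$ for $g\in\mathcal A_{D+1}$, and then also for $g=cu_j^2$. This covers all entries of $X$. So the given matrix equals $\mu(1)X(p)$. The same argument with the blocks of type III proves the assertion for $S$. ∎

### 5.2. Primal and dual nondegeneracy

Using $L_X$ as the linear span of the primal feasible set would make the primal solution unique. Using $L_X+L_S^\perp$ would make the dual solution unique. A subspace in general position between the two achieves both, once there is enough room.

**Lemma 5.2.** *The factorization in Lemma 5.1 can be chosen so that some subspace $L$, with $L_X\subseteq L\subseteq L_X+L_S^\perp$, satisfies*
$$
L\cap\mathbb S(\mathcal B_p)=R\,X(p),\qquad L^\perp\cap\mathbb S(\mathcal N_p)=\{0\}\qquad(p\in U). \tag{17}
$$

*Proof.* Let $\kappa:=\dim U$. Replace $X$ by $j$ diagonal copies of $X$, and $S$ by $j$ diagonal copies of $S/j$. This preserves (15), $\dim L_X$ and $\dim L_S$, and multiplies $r(N-r)$ by $j^2$. We may therefore assume that
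$$
r(N-r)\ge\dim L_X+\dim L_S+2\kappa. \tag{18}
$$

Let $h:=\dim\mathbb S(\mathcal N_p)+\kappa$. For $H_1,\dots,H_h\in L_S^\perp$, put $L:=L_X+\operatorname{span}(H_1,\dots,H_h)$. By (15), the following two conditions imply (17) at $p$.

1. The $H_i$ are linearly independent modulo $L_X+\mathbb S(\mathcal B_p)$.
2. The $H_i$ span $\mathbb S^N$ modulo $L_X+\mathbb S(\mathcal N_p)^\perp$.

We have
$$
\dim\mathbb S^N=\dim\mathbb S(\mathcal B_p)+\dim\mathbb S(\mathcal N_p)+r(N-r).
$$
By (18), the image of $L_S^\perp$ in the first quotient has dimension at least $h+\kappa$. So the tuples that violate condition 1 have codimension at least $\kappa+1$.

The second quotient has dimension at most $h-\kappa$. The space $L_S^\perp$ maps onto it, because
$$
L_S\cap\mathbb S(\mathcal N_p)\cap L_X^\perp=R\,S(p)\cap L_X^\perp=\{0\}.
$$
The last equality holds since $G(\cdot,p)$ is not identically zero. So the tuples that violate condition 2 also have codimension at least $\kappa+1$.

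As $p$ ranges over the $\kappa$-dimensional set $U$, the excluded tuples form a semialgebraic set of positive codimension. Any tuple outside it works for all $p$. ∎

### 5.3. Proofs of the main results

*Proof of Theorem 1.2.* If $U(v)$ is empty, keep the given formulation. Otherwise, apply Theorem 4.1 and Lemmas 5.1 and 5.2 to the gap function of Lemma 2.6.

**The formulation.** Since $v$ is not affine on $\mathcal E$, the vectors $\ell(s)$ span $R^{k+2}$. Since $L\subseteq L_X+L_S^\perp$, there is a unique linear map $\pi=(\pi_0,\dots,\pi_{k+1})$ on $L$ such that
$$
\langle Y,S(s)\rangle=\langle\pi(Y),\ell(s)\rangle\qquad(Y\in L,\ s\in Z^*). \tag{19}
$$
It satisfies $\pi(X(z))=x(z)$. The new primal problem is
$$
\inf\Big\{\pi_1(Y)+\sum_{j=1}^k\epsilon_j\pi_{j+1}(Y)\ \Big|\ Y\in L,\ \pi_0(Y)=1,\ Y\succeq0\Big\}. \tag{20}
$$
As constraint matrices, take a basis of $L^\perp$ and a matrix that represents $\pi_0$. They are linearly independent. A matrix $S\succeq0$ is a dual feasible slack with objective value $y_0$ exactly when
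$$
\langle Y,S\rangle=\langle\pi(Y),(-y_0,1,\epsilon)\rangle\qquad(Y\in L).
$$

**The optimal value.** For $a\in Z$, a positive multiple of $X(a)$ is feasible and has objective value $a(\epsilon)$. For $\epsilon\in\mathcal E$, a positive multiple of $S(\epsilon)$ is dual feasible with value $v(\epsilon)$. By (1) and weak duality, the optimal value of (20) is $v(\epsilon)$ for every $\epsilon\in R^k$.

**Regularity.** For $p\in U(v)$, these multiples of $X(p)$ and $S(p)$ are optimal and strictly complementary, with ranks $r$ and $N-r$. Every primal optimal solution lies in $L\cap\mathbb S(\mathcal B_p)$. Any two dual optimal slacks differ by an element of $L^\perp\cap\mathbb S(\mathcal N_p)$. By (17), both solutions are unique.

**The interior point condition.** Fix $p\in U(v)$. By (17), $L+\mathbb S(\mathcal N_p)^\perp=\mathbb S^N$. So some $H\in L$ has the identity as its compression to $\mathcal N_p$. For small $t>0$, a positive multiple of $X(p)+tH$ is strictly feasible.

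Let $L_0:=\ker\pi$. By (17), $L_0\cap\mathbb S(\mathcal B_p)=\{0\}$. The same argument, applied to $S(p)\in L_0^\perp$, gives a positive definite $S^\circ\in L_0^\perp$. Thus $\langle Y,S^\circ\rangle=\langle\pi(Y),\ell^\circ\rangle$ on $L$ for some vector $\ell^\circ$.

The convex hull of the graph of $v$ has nonempty interior, and this interior projects onto $\operatorname{int}\mathcal E\ni0$. Hence some vector $(-y_0,1,0)$ is interior to the cone generated by $\ell(Z^*)$. For small $t>0$, write
$$
(-y_0,1,0)=t\ell^\circ+\sum_i\lambda_i\ell(s_i),\qquad\lambda_i\ge0 .
$$
Then $tS^\circ+\sum_i\lambda_iS(s_i)$ is a positive definite dual slack at $\epsilon=0$.

**The bound on the order.** If $U(v)\ne\emptyset$, the matrices $\bar C^j$ are linearly independent. So for fixed $n$, only finitely many pairs $(m,k)$ need to be considered. Fix one of them.

By (F6), the existence of a formulation with the required properties and order at most $N$ is a first-order condition on the data. Suppose that, for each $N$, some real data satisfying Assumptions 1 and 2 violate it. An ultraproduct of these data then violates it for every $N$, over a real closed field. This contradicts the construction above, which is valid over every real closed field. Hence some $N=\Psi(n)$ suffices. ∎

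*Proof of Corollary 1.3.* Under the hypotheses of part 1, Proposition 2.2 gives $\epsilon\in U(v)$.

For part 2, the stated set is semialgebraic with empty interior, so it is finite. Proposition 2.2 excludes regularity at its points. Every other point of $\operatorname{int}\mathcal E$ lies either in $U(v)$, where the ranks are constant, or in an open interval on which $v$ is affine.

On such an interval the primal optimal set is constant, and convex combinations of dual optimal solutions are optimal at the corresponding parameters. Given $\epsilon'$ in the interval, every other $\epsilon$ in it is a proper convex combination of $\epsilon'$ and a third point. Hence $\mathcal N(\epsilon')\subseteq\mathcal N(\epsilon)$. By symmetry, the optimal partition is constant there. ∎

*Proof of Theorem 1.4.* Restricting to a face of the semidefinite cone, we may assume that the given lift is strictly feasible. Dual optima are then attained.

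Let $Z:=\partial D$, let $Z^*$ be the unit sphere, and put $x(z):=(1,z)$ and $\ell(\epsilon):=(-v(\epsilon),\epsilon)$. Let $U$ consist of the unit vectors that satisfy the conditions of the theorem. We may assume that it is nonempty.

For $p\in U$, the function $\epsilon\mapsto\nabla v(p)^T\epsilon-v(\epsilon)$ is nonnegative, convex and positively homogeneous. Its Hessian at $p$ is positive definite on $p^\perp$, so it vanishes only on multiples of $p$. It is positive at $-p$, since $D$ has interior. Thus $p$ is the only inner unit normal at $\nabla v(p)$, and $\nabla v(p)$ is the only minimizer for $p$.

By compactness, boundary points near $\nabla v(p)$ have their inner unit normals near $p$. They therefore have the form $\nabla v(p')$ with $p'\in U$ near $p$. Identifying $p$ with $\nabla v(p)$, we obtain (G1) and (G2). As in Lemma 2.6, $G=\langle x,\ell\rangle$ is a sum of squares of kernels.

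Construct $L$ and $\pi=(\pi_0,\dots,\pi_k)$ as above. The image of $\{Y\in L\mid\pi_0(Y)=1,\ Y\succeq0\}$ under $(\pi_1,\dots,\pi_k)$ is convex and contains $\partial D$. By (19), it satisfies every supporting inequality of $D$, so it equals $D$. The arguments for regularity, for the interior point condition and for the order apply as before. For the dual interior point, use that $(1,0)$ is interior to the cone generated by $\ell(Z^*)$. ∎

## 6. Concluding remarks and future studies

Under the interior point condition, we have shown that one reformulation removes all degeneracy and all changes of rank from the curved locus of the optimal value function. In the new formulation, the optimal solution and the optimal partition are analytic on that locus, and the Jacobian of the optimality conditions is nonsingular there. This is the condition on which the sensitivity results of [13] and the continuation method of [10] rely.

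The reformulation preserves the optimal value function, and hence the quantities $\langle\bar C^j,X\rangle$ at optimal solutions on the curved locus. We do not claim that it reproduces the original optimal matrices.

Two questions remain open. First, our argument gives no estimate for $\Psi(n)$. Explicit bounds, especially for structured problems, would be needed before the construction could be used in computation. Second, we make no claim of regularity along segments on which $v$ is affine. Example 2.3 shows that regularity can be impossible there. We do not know whether one formulation can always be regular at all parameters where some formulation is, including those on such segments.
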